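# Learning to Stop without Samples: The Exact Regret and a Phase Transition at Tail Index −1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimal stopping of $n$ i.i.d. rewards whose distribution is unknown and must be learned from the sequence itself. Goldenshluger and Zeevi (2022) gave a nearly rate-optimal rule for nonparametric classes of light-tailed and bounded distributions. We determine the optimal rate and its leading constant in every extreme-value domain of attraction with index $\xi<1$. The constant equals that of a generalized Pareto model in which only the scale is unknown. For $\xi\ge-1/2$, it coincides with the constant of a decision-maker who knows the distribution. For $\xi<-1/2$, it is finite and strictly larger. Our policy needs neither offline samples nor the value of $\xi$. It attains the constant on classes with uniformly convergent tails, and it comes within any $\varepsilon>0$ on an entire domain of attraction. For $\xi\ge-1/2$, we show that this $\varepsilon$ cannot be removed.

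## 1 Introduction

In the i.i.d. stopping problem, a decision-maker inspects $n$ rewards in sequence and keeps one. A rejected reward is lost. The *regret* is the expected shortfall from a prophet who takes the largest reward.

For a known distribution, Kennedy and Kertz (1991) found the exact asymptotics. If the upper tail has extreme-value index $\xi<1$ and the maximum fluctuates on the scale $a(n)$, the smallest regret is $(c_0(\xi)+o(1))\,a(n)$, where

$$
c_0(\xi)=\frac{\Gamma(1-\xi)-(1-\xi)^{-\xi}}{\xi}>0 .
$$

At $\xi=0$ this is read as Euler's constant $\gamma_{\mathrm E}$.

Less is known when the distribution must be learned. If it may depend arbitrarily on $n$, no policy guarantees more than a $1/e$ fraction of the prophet's reward (Correa et al., 2019). Goldenshluger and Zeevi (2022) posed the minimax regret problem over nonparametric classes with regular tails. Their rank-based rule is optimal to first order for light-tailed and bounded rewards, but their upper and lower bounds differ by a slowly growing factor. This leaves open the exact minimax regret, and with it whether ignorance of the distribution costs anything at the scale $a(n)$.

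In this work, we answer both questions, including for heavy tails.

**Extrapolation under stopping.** A good threshold is exceeded with probability of order $1/n$. An exploration phase of length $o(n)$ typically contains no reward that large, so the threshold must be extrapolated from smaller rewards. We show that this can be done accurately enough exactly when $\xi\ge-1/2$. Below that value the rewards have a finite endpoint, and the uncertainty about its location is as large as the regret itself.

**Summary of Contributions.**

- **The optimal constant.** For every $\xi<1$, the optimal regret under an unknown distribution has order $a(n)$. Its leading constant $c_*(\xi)$ is the limiting value of an explicit scale-invariant stopping problem (Corollary 4.4).
- **Learning is free for $\xi\ge-1/2$.** In this range $c_*(\xi)=c_0(\xi)$ (Theorem 5.1). On every uniform class, one policy has $1+o(1)$ times the regret of the optimal informed rule, simultaneously for all members (Corollary 5.2). This fails on a whole domain of attraction (Proposition 5.3).
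- **Learning has a price for $\xi<-1/2$.** In this range $c_0(\xi)<c_*(\xi)<\infty$ (Theorem 5.4). For example, $c_0(-1)=1$ and $c_*(-1)\approx2.478$.

## 2 Related Work

**Stopping under Known Distributions.** The worst-case competitive ratio for i.i.d. rewards is about $0.745$ (Hill and Kertz, 1982; Correa et al., 2017). Kennedy and Kertz (1991) treated a fixed distribution in a domain of attraction, and Livanos and Mehta (2024) gave a unified analysis that includes minimization. The Kennedy–Kertz asymptotics are our benchmark.

**Stopping under Unknown Distributions.** The closest work is Goldenshluger and Zeevi (2022), discussed above. Rank-based rules can keep the moments of the selected rank bounded (Chow et al., 1964; Mucci, 1973). Our fallback rule is a simple version of this fact. It yields the order $a(n)$, and most of our work concerns the constant.

Samuels (1981) used invariance to solve the minimax problem for uniform distributions with unknown endpoints, and found a strict price of learning there. We identify all tail indices at which such a price occurs, and show that his constant governs the entire domain $\xi=-1$.

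Kim, Grebennikova and Perchet (2026) obtain optimal limiting competitive ratios in specified parametric families. We assume no parametric form, and we resolve the regret also when the ratio tends to one. One of our steps follows exploration by lower-confidence-bound (LCB) thresholds, a design that Kim and Perchet (2026) use for noisy linear rewards. We analyze that step through the monotonicity property of Guo et al. (2021).

**Tail Estimation.** Excesses over a high threshold are approximately generalized Pareto (Balkema and de Haan, 1974; Pickands, 1975), and we use Pickands' estimator of $\xi$. The value $-1/2$ is the classical boundary between regular and nonregular endpoint estimation (Woodroofe, 1972; Smith, 1985). We show that it is also the boundary for learning to stop.

## 3 Problem Statement

The rewards $X_1,\dots,X_n$ are i.i.d. with an unknown continuous distribution $F$ on $[0,\infty)$. A *rule* is a possibly randomized stopping time with values in $\{1,\dots,n\}$. A *policy* $\tau$ specifies a rule for each $n$. With $M_n=\max_{i\le n}X_i$, the regret is

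$$
R_n(\tau,F)=\mathbb E[M_n]-\mathbb E[X_\tau].
$$

Let $V_n(F)$ be the optimal expected reward when $F$ is known. The *informed regret* is $R_n^0(F)=\mathbb E[M_n]-V_n(F)$.

**Notation.** Put $U_F(t)=F^{-1}(1-1/t)$ and $h_\xi(x)=(x^\xi-1)/\xi$, with $h_0=\log$. Put $g_\xi(q)=h_\xi(1/q)$.

**Assumption 3.1.** There are $\xi=\xi(F)<1$ and a positive function $a_F$ such that, for every $q>0$,

$$
g_{F,t}(q):=\frac{U_F(t/q)-U_F(t)}{a_F(t)}\longrightarrow g_\xi(q)\qquad(t\to\infty).
$$

This is the usual domain-of-attraction condition. We write $\mathcal D(\xi)$ for the distributions satisfying it with index $\xi$. Tails of order $x^{-\alpha}$ have $\xi=1/\alpha$. Exponential, Gaussian and lognormal tails have $\xi=0$. Tails of order $(\theta-x)^\alpha$ near an endpoint $\theta$ have $\xi=-1/\alpha$.

For $F\in\mathcal D(\xi)$, the results of Kennedy and Kertz (1991) read

$$
\frac{\mathbb E[M_n]-U_F(n)}{a_F(n)}\to\frac{\Gamma(1-\xi)-1}{\xi},
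\qquad
\frac{V_n(F)-U_F(n)}{a_F(n)}\to g_\xi(1-\xi).
\tag{1}
$$

Hence $R_n^0(F)/a_F(n)\to c_0(\xi)$.

To take a supremum over $F$ at each horizon, we need the convergence to be uniform.

**Definition 3.2.** Let $I\subset(-\infty,1)$ be compact. A class $\mathcal F\subset\bigcup_{\xi\in I}\mathcal D(\xi)$ is *uniform* if:

1. $\sup_{F\in\mathcal F}|g_{F,n}(q)-g_{\xi(F)}(q)|\to0$ for every $q>0$.
2. There are $B>0$, $p\in(0,1)$, $r\ge1$ and $n_0$ such that

$$
|g_{F,n}(q)|\le B(q^{-p}+q^r)\qquad(F\in\mathcal F,\ n\ge n_0,\ 0<q<n).
\tag{2}
$$

Every single distribution satisfying Assumption 3.1 forms a uniform class. So does every nonparametric *von Mises class* (Lemma A.1). Such a class is specified by $I$, constants $s_0,A$, and a bounded function $\eta(s)\to0$. It consists of all $F$ for which $Q(s)=U_F(e^s)$ is $C^2$ with $Q'>0$ on $[s_0,\infty)$ and, for some $\xi\in I$,

$$
Q(s_0)\le A\,Q'(s_0),\qquad |Q''(s)/Q'(s)-\xi|\le\eta(s)\quad(s\ge s_0).
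$$

**The Reference Problem.** The generalized Pareto distribution $G_{\xi,\sigma}$ is the law of $\sigma g_\xi(W)$ with $W$ uniform on $(0,1)$. For it we always take $a(t)=\sigma t^\xi$. Then $g_{F,n}=g_\xi$, so the class $\{G_{\xi,\sigma}:\xi\in I,\sigma>0\}$ is uniform.

A rule is *invariant* if multiplying all observations by a positive constant does not change its decisions. Define

$$
\rho_N(\xi)=N^{-\xi}\inf_{\pi\text{ invariant}}R_N(\pi,G_{\xi,1}).
\tag{3}
$$

This is an ordinary stopping problem with a known law, in which the decision-maker sees only the ratios $X_i/X_1$.

## 4 The Optimal Regret Constant

### 4.1 Strategy

The policy $\tau^N$ reduces the problem of horizon $n$ to the reference problem of horizon $N$. It has one parameter, $N\ge256$. Set

$$
\delta=N^{-1/4},\qquad \ell=\lfloor\delta n\rfloor,\qquad k=\Big\lceil\frac{\delta N}{1-3\delta}\Big\rceil .
$$

**Exploration.** Reject the first $\ell$ rewards, and let $X_{(j)}$ be the $j$th largest of them. Set the threshold $u=X_{(k)}$ and estimate the index by

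$$
\hat\xi=\log_2\frac{X_{(K)}-X_{(2K)}}{X_{(2K)}-X_{(4K)}}.
\tag{4}
$$

The integer $K$ depends only on $N$ and is chosen in Appendix A.2.

**Decision on Exceedances.** Among the next $n-2\ell$ rewards, slightly more than $N$ typically exceed $u$. Their excesses $X_i-u$ are passed to a near-optimal rule $\pi_{\hat\xi}$ for (3). This rule comes from a finite library that depends only on $N$ (Lemma A.3).

**Fallback.** If nothing has been accepted, apply the following rule to the last $m=\ell$ rewards. Reject the first $\lfloor m/2\rfloor$ and keep them as a reference sample. For $j=1,\dots,\lfloor\log_4(m/2)\rfloor$, inspect a block of $\lfloor m2^{-j-1}\rfloor$ rewards, and accept the first that exceeds the $4^j$th largest reference value. If all blocks fail, accept the last reward.

> **Algorithm 1: Peaks-over-Threshold Stopping** ($\tau^N$)
>
> 1. Observe $X_1,\dots,X_\ell$. Compute $u$ and $\hat\xi$.
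> 2. For $i=\ell+1,\dots,n-\ell$: if $X_i>u$, pass $X_i-u$ to the horizon-$N$ rule $\pi_{\hat\xi}$, and stop if that rule accepts.
> 3. Run the fallback on $X_{n-\ell+1},\dots,X_n$.

If $\ell<\max\{k,4K\}$, the policy simply accepts $X_n$. Its decisions are unchanged by increasing affine transformations of the rewards.

### 4.2 Theoretical Analysis

We first define the constant (see Appendix A.2 for the proof).

**Proposition 4.1.** *For every $\xi<1$, the limit $c_*(\xi)=\lim_N\rho_N(\xi)$ exists, and $c_0(\xi)\le c_*(\xi)<\infty$.*

No policy beats this constant, even if it knows the shape of the distribution and an arbitrarily short interval containing the scale (see Appendix A.3).

**Theorem 4.2.** *For every $\xi<1$, every policy $\tau$ and every nonempty open interval $J\subset(0,\infty)$,*

$$
\liminf_{n\to\infty}\ \sup_{\sigma\in J}\frac{R_n(\tau,G_{\xi,\sigma})}{\sigma n^\xi}\ge c_*(\xi).
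$$

*Moreover, some fixed $\sigma\in J$ satisfies $\limsup_nR_n(\tau,G_{\xi,\sigma})/(\sigma n^\xi)\ge c_*(\xi)$.*

Algorithm 1 matches this bound without a parametric model (see Appendix A.4).

**Theorem 4.3.** *Let $I\subset(-\infty,1)$ be a compact set such that the restriction of $c_*$ to $I$ is continuous.*

*(a) For every $\varepsilon>0$ and all sufficiently large $N$, every $F\in\bigcup_{\xi\in I}\mathcal D(\xi)$ satisfies*

$$
\limsup_{n\to\infty}\frac{R_n(\tau^N,F)}{a_F(n)}\le c_*(\xi(F))+\varepsilon .
$$

*(b) For every uniform class $\mathcal F$ with indices in $I$, there is a sequence $N_n\to\infty$ such that*

$$
\limsup_{n\to\infty}\ \sup_{F\in\mathcal F}\Big[\frac{R_n(\tau^{N_n},F)}{a_F(n)}-c_*(\xi(F))\Big]\le0 .
$$

The hypothesis on $I$ holds for every finite set. By Theorem 5.1 below, it also holds for every compact subset of $[-1/2,1)$. Taking $I=\{\xi\}$ and applying Theorem 4.2 gives the exact answer.

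**Corollary 4.4.** *For every $\xi<1$,*

$$
\inf_\tau\ \sup_{F\in\mathcal D(\xi)}\ \limsup_{n\to\infty}\frac{R_n(\tau,F)}{a_F(n)}=c_*(\xi).
$$

*If a uniform class $\mathcal F\subset\mathcal D(\xi)$ contains $G_{\xi,\sigma}$ for an open interval of scales, then also*

$$
\lim_{n\to\infty}\ \inf_\tau\ \sup_{F\in\mathcal F}\frac{R_n(\tau,F)}{a_F(n)}=c_*(\xi).
$$

## 5 The Price of Learning

It remains to compare $c_*$ with $c_0$. By Section 4, this is a question about learning one scale parameter.

### 5.1 Tail Index at Least −1/2

In the reference problem, we use a short prefix to compute an LCB for the scale. We then use the thresholds that would be optimal at that scale. When the LCB is valid, its error is paid only once, however many decisions follow. When it is invalid, the fallback limits the loss. Appendix A.5 gives the details.

**Theorem 5.1.** *If $-1/2\le\xi<1$, then $c_*(\xi)=c_0(\xi)$.*

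The consequence can be stated without any normalization (see Appendix A.6).

**Corollary 5.2.** *For every nonempty uniform class $\mathcal F$ with indices in $[-1/2,1)$, there is a policy $\tau$ such that*

$$
\sup_{F\in\mathcal F}\frac{R_n(\tau,F)}{R_n^0(F)}\longrightarrow1 .
$$

This policy is therefore asymptotically minimax, including the constant, for the relative regret $R_n/\mathbb E[M_n]$. For a member with tail $\exp(-(x/\sigma)^\beta)$, its relative regret is $(\gamma_{\mathrm E}+o(1))/(\beta\log n)$. For a member with $0<\xi<1$, its competitive ratio tends to the informed optimum $(1-\xi)^{-\xi}/\Gamma(1-\xi)$.

On a whole domain of attraction, the informed constant can be approached but not reached (see Appendix A.7).

**Proposition 5.3.** *For every $\xi<1$ and every policy $\tau$, some $F\in\mathcal D(\xi)$ satisfies $\limsup_nR_n(\tau,F)/a_F(n)>c_0(\xi)$.*

Thus, for $\xi\ge-1/2$, the $\varepsilon$ in Theorem 4.3(a) is necessary.

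### 5.2 Tail Index below −1/2

Here two endpoints at distance of order $a(n)$ cannot be reliably distinguished, yet they call for different decisions (see Appendix A.8).

**Theorem 5.4.** *If $\xi<-1/2$, then $c_*(\xi)>c_0(\xi)$.*

**Remark 5.5.** Samuels (1981) proved that, over uniform distributions with unknown endpoints, the minimax value of $n\,\mathbb E[1-F(X_\tau)]$ tends to $(1+\sqrt2)^{\sqrt2}$. The prophet's value of this quantity tends to $1$. Theorem 4.2 applied to his rule, and Theorem 4.3(b) applied to our affine-invariant policy, give

$$
c_*(-1)=(1+\sqrt2)^{\sqrt2}-1\approx2.478 .
$$

The domain $\mathcal D(-1)$ contains every distribution whose density has a positive finite limit at its upper endpoint.

## 6 Conclusion

We determined the leading term of the optimal regret for stopping a single sequence from an unknown distribution, in every domain of attraction with $\xi<1$. The nonparametric problem is exactly as hard as learning one scale, and this costs nothing to leading order precisely when $\xi\ge-1/2$. Our guarantees are asymptotic, and we make no claim about computational efficiency. For $\xi<-1/2$, we characterize the constant as the limit of (3), but we have a closed form only at $\xi=-1$.

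## A Appendix

### A.1 Auxiliary Lemmas

The variables $T_i=1-F(X_i)$ are i.i.d. uniform. With $q_i=nT_i$, we have $X_i=U_F(n)+a_F(n)g_{F,n}(q_i)$ almost surely.

Let $T_{(j)}$ be the $j$th smallest of $m$ uniforms. For integers $s\ge1$ and for $0<p<1$, standard beta-distribution calculations give

$$
\mathbb E(mT_{(j)})^s\le(j+s)^s,\qquad
\mathbb E(mT_{(j)})^{-1}=\frac1{j-1}\ \ (j\ge2),\qquad
\mathbb E(mT_{(1)})^{-p}\le\frac1{1-p}.
\tag{5}
$$

To prove a statement uniformly over a uniform class, it suffices to consider sequences $F_n$ in the class and pass to a subsequence with $\xi(F_n)\to\xi\in I$. We then write $g_n=g_{F_n,n}$. By monotonicity, $g_n\to g_\xi$ locally uniformly.

The variable $\min_iq_i$ converges in law to a standard exponential $E$. Bounds (2) and (5) give uniform integrability, so

$$
\mathbb E\,g_n(\min\nolimits_iq_i)\to\mathbb E\,g_\xi(E)=\frac{\Gamma(1-\xi)-1}{\xi}.
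\tag{6}
$$

**Lemma A.1.** *If $\xi(F)\in I$, then $\{F\}$ is uniform, with $B,p,r$ depending only on $I$. Every von Mises class is uniform.*

*Proof.* Choose $p\in(0,1)$ and $r\ge1$ with $I\subset(-r,p)$. We use Theorem B.2.18 of de Haan and Ferreira (2006). It states that, after replacing $a_F$ by an asymptotically equivalent function, for each $\beta>0$ there is $t_0$ such that

$$
|g_{F,n}(q)-g_\xi(q)|\le\max\{q^{-\xi-\beta},q^{-\xi+\beta}\}\qquad\text{whenever } n\ge t_0,\ n/q\ge t_0 .
$$

For small $\beta$, this gives (2) when $q\le n/t_0$. When $q>n/t_0$, nonnegativity of the rewards gives

$$
|g_{F,n}(q)|\le|g_{F,n}(n/t_0)|+U_F(t_0)/a_F(n).
$$

The function $a_F$ is regularly varying with index $\xi>-r$. Hence the last term is at most $(n/t_0)^r\le q^r$ for large $n$.

For a von Mises class, take $a_F(n)=Q'(\log n)$. For $q\le ne^{-s_0}$,

$$
g_{F,n}(q)=\int_0^{\log(1/q)}\exp\Big(\int_0^v\frac{Q''}{Q'}(\log n+w)\,dw\Big)dv .
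$$

This gives the first condition of Definition 3.2. Choose $p<1$ and $r\ge1$ so that, throughout the class, $Q''/Q'\ge-r$ on $[s_0,\infty)$ and $Q''/Q'\le p$ on $[\log n_0,\infty)$. The formula then gives (2) in this range of $q$. For larger $q$, the additional term is at most $Q(s_0)/Q'(\log n)\le Aq^r$. ∎

**Lemma A.2.** *Let $\tau$ be the fallback rule on $m$ rewards. For every integer $s\ge1$ and every $p\in(0,1)$, we have $\mathbb E(mT_\tau)^s\le C_s$ and $\mathbb E(mT_\tau)^{-p}\le1/(1-p)$, for all $m$ and $F$.*

*Proof.* The second bound follows from $T_\tau\ge T_{(1)}$. For the first, we may assume $m\ge8$. Put $J=\lfloor\log_4(m/2)\rfloor$.

Block $j$ is at least $2^{-j-1}$ times as long as the reference sample. It contains no acceptable reward only if the top $4^j$ rewards of the two groups combined all lie in the reference sample. This has probability at most

$$
(1+2^{-j-1})^{-4^j}\le\exp(-2^{j-2}).
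$$

A reward accepted in block $j$ has $T_\tau$ below the $4^j$th smallest reference uniform. By (5), $m$ times that uniform has $L^{2s}$ norm at most $C_s4^j$. If all blocks fail, then $mT_\tau\le m\le2\cdot4^{J+1}$. By Cauchy–Schwarz,

$$
\mathbb E(mT_\tau)^s\le C_s'\Big(1+\sum_{j\ge2}4^{js}\exp(-2^{j-4})\Big)<\infty.\qquad∎
$$

By (2), the fallback therefore has regret $O(a_F(m))$ on every uniform class. It is invariant, so $\rho_N(\xi)$ is bounded uniformly over $N$ and over $\xi$ in a compact set.

Call a horizon-$N$ rule $\pi$ *smooth* if each $\mathbb P(\pi=i\mid X=x)$ is continuous on $(0,\infty)^N$. Put $I_N=[-N,1-1/N]$.

**Lemma A.3.** *The function $\rho_N$ is continuous. There are $\omega_N>0$ and a measurable map $\zeta\mapsto\pi_\zeta$ from $\mathbb R$ to a finite set of smooth invariant rules such that*

$$
N^{-\xi}R_N(\pi_\zeta,G_{\xi,1})\le\rho_N(\xi)+1/N\qquad\text{whenever }\xi\in I_N,\ |\zeta-\xi|\le\omega_N .
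$$

*Proof.* Let $f_\xi$ be the joint density of $N$ samples from $G_{\xi,1}$. For every rule $\pi$,

$$
|R_N(\pi,G_{\xi,1})-R_N(\pi,G_{\xi',1})|\le\int\max_ix_i\,|f_\xi(x)-f_{\xi'}(x)|\,dx .
$$

As $\xi'\to\xi$, the densities converge almost everywhere and the expected maxima converge. By Scheffé's lemma, the right side tends to zero. Thus the normalized regrets are equicontinuous in $\xi$, and their infimum $\rho_N$ is continuous.

Given an invariant rule, multiply its inputs by independent factors $e^{\beta Z_i}$ with $Z_i$ standard normal. The new rule is invariant. Its selection probabilities are Gaussian convolutions of the old ones in logarithmic coordinates. They are therefore continuous, and they converge almost everywhere to the old ones as $\beta\to0$. By dominated convergence, restricting (3) to smooth rules does not change the infimum.

Choose $\omega_N$ so that every normalized regret varies by at most $1/(3N)$ over distances $3\omega_N$ in $I_N$. At each point of a finite $\omega_N$-net of $I_N$, choose a smooth invariant rule within $1/(3N)$ of optimal. Let $\pi_\zeta$ be the rule at the net point nearest to $\zeta$. That point is within $3\omega_N$ of $\xi$, which proves the bound. ∎

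### A.2 The Reduction and Proof of Proposition 4.1

**Choice of $K$.** Let $S_j$ be the partial sums of i.i.d. standard exponentials, and put

$$
\zeta_K(\xi)=\log_2\frac{g_\xi(S_K/K)-g_\xi(S_{2K}/K)}{g_\xi(S_{2K}/K)-g_\xi(S_{4K}/K)} .
$$

This expression is jointly continuous in $\xi$ and its three arguments, and it equals $\xi$ when the arguments are $(1,2,4)$. By the law of large numbers, we can fix $K$ so that

$$
\mathbb P\big(|\zeta_K(\xi)-\xi|\ge\omega_N\big)\le e^{-N}\qquad\text{for all }\xi\in I_N.
$$

**Lemma A.4.** *For every uniform class $\mathcal F$ there is a sequence $\varepsilon_N\to0$, depending only on $(I,B,p,r)$, such that whenever $I\subset I_N$,*

$$
\limsup_{n\to\infty}\ \sup_{F\in\mathcal F}\Big[\frac{R_n(\tau^N,F)}{a_F(n)}-\rho_N(\xi(F))\Big]\le\varepsilon_N .
$$

*Proof.* Fix $N$ and a sequence $F_n$ with $\xi(F_n)\to\xi$. Since $\rho_N$ is continuous, it suffices to bound the limiting normalized regret by $\rho_N(\xi)+\varepsilon_N$. Constants $C$ depend only on $(I,B,p,r)$.

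*Step 1: decomposition.* Let $Z_n$ be the $k$th smallest $q_i$ in the exploration phase. Then $Z_n$ converges in law to $Z=S_k/\delta$. A later reward exceeds $u$ exactly when $q_i<Z_n$.

Extend the middle phase by fictitious independent rewards, so that $N$ exceedances always occur. Their $q$-values are $Z_nW_1,\dots,Z_nW_N$, where the $W_j$ are i.i.d. uniform and independent of the exploration phase. Put $W_*=\min_jW_j$.

Let $\iota$ be the index chosen by $\pi_{\hat\xi}$ among these exceedances, and let

$$
L_n=g_n(Z_nW_*)-g_n(Z_nW_\iota)\ge0 .
$$

Let $\mathcal E_1$ be the event that $N$ exceedances occur in the real middle phase. On $\mathcal E_1$, the policy accepts exceedance $\iota$. Otherwise it accepts either that exceedance or the fallback's choice, whose $q$-value we call $q'$. Therefore

$$
\frac{R_n(\tau^N,F_n)}{a_{F_n}(n)}\le
\mathbb E\big[g_n(\min\nolimits_iq_i)-g_n(Z_nW_*)\big]+\mathbb E L_n
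+\mathbb E\big[\mathbf 1_{\mathcal E_1^c}\big(|g_n(q')|+|g_n(Z_nW_\iota)|\big)\big].
\tag{7}
$$

*Step 2: rare events.* Fix $s>1$ with $ps<1$. For large $n$, (5) and independence give $\|(Z_nW_*)^{-p}\|_s\le C$ and $\|Z_n^r\|_s\le CN^r$. Together with (2) and Lemma A.2, this gives

$$
\big\|\max\nolimits_j|g_n(Z_nW_j)|\big\|_s+\|g_n(q')\|_s\le CN^r .
\tag{8}
$$

The event $\mathcal E_1^c$ means that at least $k$ of the top $k+N-1$ rewards of the first two phases lie in the exploration phase. This count converges in law to a binomial variable with mean at most $(k+N)\delta/(1-\delta)\le(1-\delta)k$. By Chernoff's bound,

$$
\limsup_n\mathbb P(\mathcal E_1^c)\le e^{-\delta^2k/2}\le e^{-N^{1/4}/2}.
$$

Let $\mathcal E_2=\{|\hat\xi-\xi|\le\omega_N\}$. The $q$-values used in (4) converge jointly to $(S_K,S_{2K},S_{4K})/\delta$. Ratios of differences of $g_\xi$ are unchanged when all arguments are rescaled. Hence $\hat\xi$ converges in law to $\zeta_K(\xi)$, and $\limsup_n\mathbb P(\mathcal E_2^c)\le e^{-N}$.

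By Hölder's inequality and (8), the last term of (7) and $\mathbb E[L_n\mathbf 1_{\mathcal E_2^c}]$ have total limit superior at most

$$
CN^r\exp\big(-(1-1/s)N^{1/4}/2\big).
\tag{9}
$$

*Step 3: the loss among exceedances.* For a library rule $\pi$, let $\Lambda_n^\pi(z)$ be the mean of $L_n$ when $Z_n=z$ and $\pi$ is used. By invariance, we may take the inputs of $\pi$ to be $g_n(zW_j)-g_n(z)$. If $z_n\to z>0$, then

$$
g_n(z_nW_j)-g_n(z_n)\longrightarrow z^{-\xi}g_\xi(W_j).
$$

The limits are i.i.d. with law $G_{\xi,z^{-\xi}}$. Smoothness, invariance and domination by (2) give $\Lambda_n^\pi(z_n)\to z^{-\xi}R_N(\pi,G_{\xi,1})$.

On $\mathcal E_2$, the rule in use belongs to the finite set $\Pi=\{\pi_\zeta:|\zeta-\xi|\le\omega_N\}$. The extended continuous mapping theorem, the uniform integrability supplied by (8), and Lemma A.3 yield

$$
\limsup_n\mathbb E[L_n\mathbf 1_{\mathcal E_2}]
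\le\lim_n\mathbb E\max_{\pi\in\Pi}\Lambda_n^\pi(Z_n)
\le\mathbb E\big[(Z/N)^{-\xi}\big]\big(\rho_N(\xi)+1/N\big).
\tag{10}
$$

*Step 4: large $N$.* By (6) and (8), the first term of (7) converges to

$$
\mathbb E\,g_\xi(E)-\mathbb E\,g_\xi(ZW_*).
\tag{11}
$$

As $N\to\infty$, we have $k\to\infty$ and $k/(\delta N)\to1$. Thus $\mathbb E(Z/N)^{-\xi}\to1$ uniformly on $I$.

Also $ZW_*$ converges in law to $E$, and its moments of each fixed order greater than $-1$ are bounded in $N$. Since $g_\xi(q)$ is jointly continuous and $\max I<1$, expression (11) tends to zero uniformly on $I$.

Finally, (9) tends to zero, and $\rho_N$ is uniformly bounded on $I$. Adding (9), (10) and (11) proves the lemma. ∎

*Proof of Proposition 4.1.* Apply Lemma A.4 to $\{G_{\xi,1}\}$. Since $\tau^N$ is invariant,

$$
\limsup_n\rho_n(\xi)\le\rho_N(\xi)+\varepsilon_N .
$$

Taking the limit inferior over $N$ shows that the limit exists. It is finite by Lemma A.2 and at least $c_0(\xi)$ by (1). ∎

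### A.3 Proof of Theorem 4.2

Write $r_n(\sigma)=R_n(\tau,G_{\xi,\sigma})/(\sigma n^\xi)$ and fix $\sigma_0\in J$. We build an invariant rule of horizon $n+m$, where $m=\lceil\sqrt n\rceil$.

Reject the first $m$ rewards, and let $\hat\sigma$ be their median divided by $h_\xi(2)$. Multiply the remaining $n$ rewards by $\sigma_0/\hat\sigma$ and run $\tau$ on them.

Under $G_{\xi,1}$ and given $\hat\sigma$, the regret against the best of the last $n$ rewards is $n^\xi r_n(\sigma_0/\hat\sigma)$. This is always at most $\mathbb E[M_n]=O(n)$. Hoeffding's inequality gives $\mathbb P(\sigma_0/\hat\sigma\notin J)\le2e^{-cm}$ for some $c>0$ and all large $m$. Also $\mathbb E[M_{n+m}]-\mathbb E[M_n]=o(n^\xi)$ by (1). Hence

$$
(n+m)^\xi\rho_{n+m}(\xi)\le n^\xi\sup_{\sigma\in J}r_n(\sigma)+o(n^\xi),
$$

which proves the first claim.

Each $r_n$ is continuous, by the Scheffé argument of Lemma A.3. The sets

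$$
O_j=\bigcup_{n\ge j}\{\sigma>0:r_n(\sigma)>c_*(\xi)-1/j\}
$$

are therefore open. They are dense because the first claim holds for every interval. By Baire's theorem, $\bigcap_jO_j$ meets $J$, which proves the second claim. ∎

### A.4 Proof of Theorem 4.3

Apply Lemma A.4 to $\{G_{\xi,1}:\xi\in I\}$. For $\xi_n\to\xi$ in $I$, invariance of $\tau^N$ gives

$$
\limsup_n\rho_n(\xi_n)\le\rho_N(\xi)+\varepsilon_N .
$$

As $N\to\infty$, the right side tends to $c_*(\xi)=\lim_nc_*(\xi_n)$. By compactness,

$$
\limsup_{N\to\infty}\ \sup_{\xi\in I}\big[\rho_N(\xi)-c_*(\xi)\big]\le0 .
\tag{12}
$$

For (a), apply Lemma A.4 to $\{F\}$. By Lemma A.1, the sequence $\varepsilon_N$ depends only on $I$. Now use (12).

For (b), Lemma A.4 and (12) give $\varepsilon_N'\to0$ and increasing integers $n(N)$ such that

$$
\sup_{F\in\mathcal F}\Big[\frac{R_n(\tau^N,F)}{a_F(n)}-c_*(\xi(F))\Big]\le\varepsilon_N'\qquad\text{for all }n\ge n(N).
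$$

For large $n$, take $N_n=\max\{N:n(N)\le n\}$. ∎

### A.5 Proof of Theorem 5.1

We construct invariant rules of horizon $N$ and analyze them under $G_{\xi,1}$. Put $v_j=V_j(G_{\xi,1})$. By (1),

$$
v_N=h_\xi\big(N/(1-\xi)\big)+o(N^\xi).
\tag{13}
$$

Let $b_N=N^\xi/v_N$, the relative accuracy at which the scale matters. Fix $\delta\in(0,1/4)$, and set $\ell=\lfloor\delta N\rfloor$ and $m=N-2\ell$.

**Lemma A.5.** *Let $-1/2\le\xi<1$ and $\eta>0$. For all large $N$, there is a nonnegative estimator $\hat\sigma$ based on $\ell$ rewards, homogeneous of degree one, with $\mathbb E|\hat\sigma-1|\le\eta^2b_N$.*

*Proof.* For $\xi>-1/2$, take $(1-\xi)$ times the sample mean. If $\xi>0$, then $b_N$ has a positive limit, and the $L^1$ law of large numbers suffices. If $-1/2<\xi\le0$, the variance is finite and the error is $O(\ell^{-1/2})$. This is $o(b_N)$, since $b_N$ has order $N^\xi$ for $\xi<0$ and $1/\log N$ for $\xi=0$.

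For $\xi=-1/2$, we have $b_N\sim N^{-1/2}/2$ and $X_{(j)}=2(1-\sqrt{T_{(j)}})$. Fix an integer $J$. Let $\mathcal J=\{4,4^2,\dots,4^J\}$ and $\mu_j=j/(\ell+1)$, and set

$$
\hat\sigma=\frac{\sum_{j\in\mathcal J}X_{(j)}}{2\sum_{j\in\mathcal J}(1-\sqrt{\mu_j})}.
$$

We use the identity

$$
\sqrt{T_{(j)}}-\sqrt{\mu_j}=\frac{T_{(j)}-\mu_j}{2\sqrt{\mu_j}}-\frac{(\sqrt{T_{(j)}}-\sqrt{\mu_j})^2}{2\sqrt{\mu_j}},
$$

together with $\operatorname{Cov}(T_{(i)},T_{(j)})=\mu_i(1-\mu_j)/(\ell+2)$ for $i\le j$.

The first terms on the right are centered, with covariances at most $\sqrt{i/j}/(4\ell)$. Their sum over $\mathcal J$ thus has variance at most $3J/(4\ell)$.

The second term has mean at most $\operatorname{Var}(T_{(j)})/(2\mu_j^{3/2})\le1/(2\sqrt{j\ell})$. These means sum to at most $1/(2\sqrt\ell)$.

For large $\ell$, we have $\sum_{j\in\mathcal J}(1-\sqrt{\mu_j})\ge J/2$. It follows that $\mathbb E|\hat\sigma-1|\le4/\sqrt{J\ell}$. Choosing $J$ large in terms of $\delta$ and $\eta$ finishes the proof. ∎

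**The rule.** Reject the first $\ell$ rewards and form the LCB $\sigma_L=\hat\sigma/(1+\eta b_N)$. By Lemma A.5 and Markov's inequality,

$$
\mathbb P(\sigma_L>1)\le\eta,\qquad\mathbb E(1-\sigma_L)_+\le(\eta+\eta^2)b_N .
\tag{14}
$$

Let $w_0$ be the expected reward of the fallback on $\ell$ samples from $G_{\xi,1}$. Define $w_{j+1}=\mathbb E\max\{X,w_j\}$ with $X\sim G_{\xi,1}$. Since $w_0\ge0$, we have $w_m\ge v_m$.

Among the next $m$ rewards, accept the current one if it is at least $\sigma_Lw_j$, where $j$ is the number of these $m$ rewards still to come. If none is accepted, run the fallback on the last $\ell$ rewards. This rule is invariant.

**Its value.** Condition on $\sigma_L$, and let $y_j$ be the rule's expected reward when $j$ middle rewards remain.

Suppose $\sigma_L\le1$. We claim that $y_j\ge\sigma_Lw_j$. This holds for $y_0=w_0$, and inductively

$$
y_{j+1}\ge\mathbb E\max\{X,\sigma_Lw_j\}\ge\sigma_L\,\mathbb E\max\{X,w_j\}=\sigma_Lw_{j+1}.
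$$

So the value is at least $\sigma_Lv_m$.

Suppose instead $\sigma_L>1$. Every threshold is then at least $w_0$, so the value is at least $w_0$. By (1) and Lemma A.2, $v_m-w_0\le C_\delta N^\xi$ for a constant $C_\delta$ that does not depend on $\eta$.

Combining the two cases with (14) and $v_mb_N\le N^\xi$ gives

$$
\mathbb E[X_\tau]\ge v_m-(\eta+\eta^2+C_\delta\eta)N^\xi .
$$

By (13), $(v_N-v_m)/N^\xi\to-(1-\xi)^{-\xi}h_\xi(1-2\delta)$. Therefore

$$
c_*(\xi)\le c_0(\xi)-(1-\xi)^{-\xi}h_\xi(1-2\delta)+\eta+\eta^2+C_\delta\eta .
$$

Let $\eta\to0$ and then $\delta\to0$. Proposition 4.1 gives the reverse inequality. ∎

### A.6 Proof of Corollary 5.2

The function $c_0$ is positive and continuous. By Theorems 4.3(b) and 5.1, it suffices to show that $R_n^0(F)/a_F(n)\ge c_0(\xi(F))-o(1)$ uniformly over $\mathcal F$.

Take $F_n$ with $\xi(F_n)\to\xi$. Put $u_j=(V_j(F_n)-U_{F_n}(n))/a_{F_n}(n)$, where $V_0=0$. Backward induction gives

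$$
u_{j+1}=u_j+\frac1n\Psi_n(u_j),\qquad\Psi_n(u)=\int_0^n(g_n(q)-u)_+\,dq .
$$

The map $u\mapsto u+\Psi_n(u)/n$ is nondecreasing. By (2) and monotonicity, $\Psi_n$ converges locally uniformly on the range of $g_\xi$ to the function $\Psi$ given by $\Psi(g_\xi(q))=q^{1-\xi}/(1-\xi)$.

Fix $\beta>0$ and set

$$
y(t)=g_\xi\Big(\frac{1-\xi}{\beta+(1+\beta)t}\Big),\qquad0\le t\le1 .
$$

Then $y'=(1+\beta)\Psi(y)>0$. Hence, for large $n$ and all $j<n$,

$$
y\big((j+1)/n\big)\ge y(j/n)+\Psi_n\big(y(j/n)\big)/n .
$$

Nonnegativity of the rewards gives $u_0\le g_n(2(1-\xi)/\beta)<y(0)$ for large $n$. By induction, $u_n\le y(1)$. Letting $\beta\to0$ gives $\limsup_nu_n\le g_\xi(1-\xi)$. Together with (6), this proves the claim. ∎

### A.7 Proof of Proposition 5.3

Let $Q(s)=h_\xi(e^s)$, so that $Q(\lambda+x)=Q(\lambda)+e^{\xi\lambda}Q(x)$. Fix $\eta_0\in(0,1]$ with $\xi(1+\eta_0)<1$.

Call a continuous piecewise linear function $\varphi$ *admissible* if $\varphi(0)=0$, $1\le\varphi'\le1+\eta_0$, and $\varphi'(s)\to1$. Let $F_\varphi$ be the law of $Q(S)$, where $S=\varphi(E)$ and $E$ is standard exponential. Then $F_\varphi\in\mathcal D(\xi)$, with $a_\varphi(t)=e^{\xi\varphi(\log t)}$.

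Suppose the proposition fails for $\tau$. By (1), every admissible $\varphi$ then satisfies

$$
D_n(\varphi):=V_n(F_\varphi)-\mathbb E_\varphi[X_\tau]=o(a_\varphi(n)).
\tag{15}
$$

*Step 1: the policy rarely rejects a large reward.* Let $\varphi$ be admissible with $\varphi(s)=s+b$ for large $s$. Put $\lambda=\log n+b-\log(1-\xi)$. By (1), for fixed $t>0$,

$$
V_{\lfloor tn\rfloor}(F_\varphi)=Q(\lambda+\log t+o(1)).
$$

Let $\mathcal B$ be the event that some $i<\tau$ has $S_i\ge\lambda+1$. Stopping at the first such $i$ would gain at least $\mathbb P_\varphi(\mathcal B)\,(Q(\lambda+1)-V_n(F_\varphi))$. The second factor has order $a_\varphi(n)$, so (15) gives $\mathbb P_\varphi(\mathcal B)\to0$.

*Step 2: a slow perturbation.* Choose $L>0$, depending only on $\xi$, so large that $H:=L+4-\log(1-\xi)>0$ and

$$
(1-p_L)Q(4)+p_LQ(-2)>Q(3),\qquad p_L=\exp(-e^L/4).
\tag{16}
$$

Fix $\eta\in(0,\eta_0]$. Obtain $\psi$ from $\varphi$ by adding a ramp that rises linearly from $0$ to $H$ on $[\log n-L-H/\eta,\ \log n-L]$ and stays at $H$ afterwards. For large $n$, the function $\psi$ is admissible.

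The two densities of $S$ agree outside a set of $\varphi$-probability $O_\eta(1/n)$. The ratio of the new density to the old is at most $e^H$. The likelihood ratio of $n$ samples therefore has bounded second moment under $\varphi$. By Cauchy–Schwarz, $\mathbb P_\psi(\mathcal B)\to0$.

*Step 3: the policy is suboptimal under $\psi$.* Consider the following informed rule. It first looks among $\lfloor n/4\rfloor$ rewards for one with $E\ge\log n-L$, equivalently $S\ge\lambda+4$. This fails with probability $p_L+o(1)$. On failure, it plays optimally on another $\lfloor n/4\rfloor$ rewards. Since $\psi\ge\varphi$, that second stage earns at least $Q(\lambda-2)$ for large $n$. By (16),

$$
V_{\lfloor n/2\rfloor}(F_\psi)\ge Q(\lambda+3)\qquad\text{for large }n.
$$

Next, $\mathbb P_\psi(S\ge\lambda+1)\ge(1-\xi)/(en)$. Given $S\ge\lambda+1$, we have $S\le\lambda+2$ with probability at least $1-e^{-1/2}$, because $\psi'\le2$. So, with probability bounded below in terms of $\xi$ alone, the first reward with $S\ge\lambda+1$ arrives by time $n/2$ and has $S\le\lambda+2$.

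On that event and outside $\mathcal B$, the policy stops by time $n/2$ with a reward of at most $Q(\lambda+2)$. Continuing optimally would earn at least $Q(\lambda+3)$. Since $a_\psi(n)/e^{\xi\lambda}$ depends only on $\xi$, there is $\kappa=\kappa(\xi)>0$ such that

$$
D_n(\psi)\ge2\kappa\,a_\psi(n)\qquad\text{for all large }n.
\tag{17}
$$

Here $\psi$ depends on $n$.

*Step 4: one fixed distribution.* If two admissible functions agree on $[0,s]$, the expected rewards of any horizon-$n$ rule under them differ by at most

$$
\mathbb E\Big[\max_{i\le n}Q((1+\eta_0)E_i)\ \mathbf 1\{\max_{i\le n}E_i>s\}\Big].
$$

For fixed $n$, this tends to zero as $s\to\infty$.

Start from $\varphi(s)=s$, and apply Steps 1–3 repeatedly with $\eta=\eta_0/j$ at horizons $n_1<n_2<\cdots$. After stage $j$, choose $s_j>\log n_j$ so large that the last display, for $n=n_j$, is at most $\kappa\,a_\psi(n_j)/2$. Place all later ramps beyond $s_j$.

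The limit $\varphi_\infty$ is admissible. By (17), $D_{n_j}(\varphi_\infty)\ge\kappa\,a_{\varphi_\infty}(n_j)$ for every $j$. This contradicts (15). ∎

### A.8 Proof of Theorem 5.4

Put $\alpha=-1/\xi\in(0,2)$. Parametrize $G_{\xi,\sigma}$ by its endpoint $\theta=\alpha\sigma$. Its density is

$$
f_\theta(x)=\alpha\theta^{-\alpha}(\theta-x)^{\alpha-1},\qquad0<x<\theta .
$$

Fix $\kappa\in(0,1]$ with $(\alpha-1)(1+\kappa)>-1$.

**Lemma A.6.** *For $\theta=1+\Delta$ with $0<\Delta\le1$, we have $\int(f_1/f_\theta)^{1+\kappa}f_\theta\le1+C\Delta^\alpha$, where $C$ depends only on $\alpha$ and $\kappa$.*

*Proof.* Let $\chi(z)=z^{1+\kappa}-1-(1+\kappa)(z-1)$. The integral equals $1+\int\chi(f_1/f_\theta)f_\theta$. For $z\ge0$, we have both $\chi(z)\le z^{1+\kappa}+1$ and $\chi(z)\le C(z-1)^2$. Write $y=1-x$.

The region $|y|\le\Delta$ has $f_\theta$-mass $O(\Delta^\alpha)$. By the first bound on $\chi$, it contributes at most

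$$
C\Delta^\alpha+C\Delta^{-(\alpha-1)\kappa}\int_0^\Delta y^{(\alpha-1)(1+\kappa)}\,dy=O(\Delta^\alpha).
$$

For $\Delta<y\le1$, the ratio $f_1/f_\theta=\theta^\alpha(y/(y+\Delta))^{\alpha-1}$ is within $C\Delta/y$ of one. By the second bound on $\chi$, this region contributes at most

$$
C\Delta^2\int_\Delta^1y^{\alpha-3}\,dy=O(\Delta^\alpha),
$$

where we used $\alpha<2$. ∎

Let $1-d_j$ be the informed value for horizon $j$ and endpoint $1$. By (1), $d_j\sim((1+1/\alpha)/j)^{1/\alpha}$.

Suppose that $c_*(\xi)=c_0(\xi)$. Then there are invariant rules $\tau$ of horizon $N$ with

$$
1-\mathbb E_1[X_\tau]=(1+o(1))\,d_N .
\tag{18}
$$

Put $m=\lfloor N/2\rfloor$, $d=d_{N-m}$ and $\theta=1+3d$. Let $\mathcal A=\{\tau\le m,\ X_\tau\le1\}$.

Under endpoint $\theta$, continuing optimally from any time up to $m$ earns at least $\theta(1-d)\ge1+d$ for large $N$. Replacing the decision to stop on $\mathcal A$ by optimal continuation therefore gains at least $d\,\mathbb P_\theta(\mathcal A)$. By invariance and (18), the total possible gain is $o(d_N)$. Hence $\mathbb P_\theta(\mathcal A)\to0$.

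Since $(3d)^\alpha=O(1/N)$, Lemma A.6 and Hölder's inequality give

$$
\mathbb P_1(\tau\le m)=\mathbb P_1(\mathcal A)\le(1+C/N)^{N/(1+\kappa)}\,\mathbb P_\theta(\mathcal A)^{\kappa/(1+\kappa)}\longrightarrow0 .
$$

Under endpoint $1$, the rule thus rejects the entire first half with probability tending to one. Consequently,

$$
1-\mathbb E_1[X_\tau]\ge\mathbb P_1(\tau>m)\,d_{N-m}=(2^{1/\alpha}-o(1))\,d_N .
$$

This contradicts (18). ∎
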